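# Is Parameter Transfer Reciprocal? The Transfer Network of Semiparametric Model Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

When each of $N$ populations takes a turn as the target in the procedure of Hu and Zhang (2023), the estimated weights form a directed network. We ask whether a population that borrows from another is borrowed from in return. We consider leave-one-out weights in correctly specified partially linear models with a common covariate second-moment matrix and coefficient vectors in convex position. Under regularity conditions, the rescaled weights converge to a network determined by the geometry of the coefficients. This limit obeys a one-sided reciprocity law. For almost all coefficients it is symmetric exactly when it is complete, and it is then a resistor network whose effective resistances are the squared distances between populations. For independent isotropic Gaussian coefficients in dimension $p$, with $N,p\to\infty$ and $\log N=o(p/\log^2p)$, exact symmetry of the limit has a sharp threshold at $p=4N^2\log N$, and the reciprocated share of its weight is $2\Phi(-\log N/\sqrt p)+o_p(1)$. Both results extend to well-conditioned covariances. The second also holds for the estimated weights themselves in balanced linear models with Gaussian errors.

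**Keywords:** cross-validation, effective resistance, phase transition, reciprocity, transfer learning

## 1. Introduction

Hu and Zhang (2023) predict in a target population by averaging over coefficient estimates supplied by several sources, with weights chosen by cross-validation. Their theory concerns one target. Their data analysis lets each of five Beijing districts serve as the target in turn, and draws the resulting table of weights as a *transfer network*. They observe that two districts are each other's main source. In fact, of the ten pairs in their Table 2, eight have positive weights in both directions and one has zero weight in both.

Nothing in the procedure asks for this symmetry. Each row of the table comes from a separate optimization on a separate validation sample. It is therefore natural to ask whether transfer is reciprocal, and if so, why and within what limits. The answer determines whether a mutual link says anything special about the two populations involved.

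The theory of transfer weights that we know of treats one row at a time. Hu and Zhang (2023) show that the weights on non-informative sources vanish. Jiang et al. (2025) obtain rates for a Mallows-type criterion, and Zhang et al. (2025) allow a combination of sources to be informative. Blanchard et al. (2024) bound the risk of convex aggregation for each of many tasks. Closest to our question, Bottmer et al. (2021) view synthetic control weights as a network, show by example that its flows can be unbalanced, and impose balance as a constraint. We determine how much symmetry arises when none is imposed.

Several classical results are related. Fiedler (2011) identifies simplices without obtuse dihedral angles with resistor networks; see also Devriendt (2022). Unconstrained regressions of each variable on the others fit together into a symmetric precision matrix (Meinshausen and Bühlmann, 2006). These facts explain the case in which no nonnegativity constraint binds, whereas most of our results concern binding constraints. Each row of our limit also solves the dual of a hard-margin classification problem, so Theorem 4 is a relative of the support vector threshold of Ardeshir et al. (2021), although its order is different. Finally, nearest-neighbor graphs in high dimension are very asymmetric, with hubs near the center of the data (Newman et al., 1983; Radovanović et al., 2010). Averaging turns out to behave differently: reciprocity persists for very large $N$, and when it fails, the favored sources are the outliers.

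Our contributions are as follows.

- We identify the limit of the whole table of leave-one-out weights, on the scale at which its off-diagonal entries are nondegenerate.
- We prove a reciprocity law for this limit that holds with binding constraints, and we give conditions under which the network determines all distances between populations.
- For Gaussian random coefficients, we locate the threshold for exact reciprocity and find the limiting curve along which approximate reciprocity breaks down.

Section 2 defines the network and Section 3 states the results. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

## 2. The Transfer Network

### 2.1 Model Framework

Population $m\in\{1,\dots,N\}$ has $n_m$ observations from a partially linear additive model, written as

$$y_m=X_m\beta_m+B_m\gamma_m+\omega_m+\varepsilon_m .$$

Here $\beta_m\in\mathbb R^p$ is the transferable coefficient, $B_m$ is a spline design, $\omega_m$ is the spline approximation error, and $\varepsilon_m$ is noise. The designs are fixed, and $(X_m,B_m)$ has full column rank. Let $P_m$ be its hat matrix, and write the least squares estimator of $\beta_m$ as $\widehat\beta_m=H_my_m$. Put

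$$h_{mi}=(P_m)_{ii},\qquad g_{mi}=(X_mH_m)_{ii}.$$

### 2.2 Model Averaging with Every Population as the Target

For target $m$, the candidate predictor from population $l$ is $X_m\widehat\beta_l+B_m\widehat\gamma_m$. The Trans-SMAP procedure of Hu and Zhang (2023) averages these candidates with simplex weights that minimize the cross-validated squared error on sample $m$. Only the estimates from sample $m$ are recomputed when observations are held out. We use the leave-one-out version, and let $\widehat W_{ml}$ denote the weight that target $m$ puts on population $l$.

For a nonnegative matrix $W$, we measure reciprocity by

$$\mathcal R(W)=\frac{\sum_{m\ne l}\min(W_{ml},W_{lm})}{\sum_{m\neq l}W_{ml}} .$$

This index equals one when $W$ is symmetric and zero when no link is returned.

### 2.3 The Limiting Network

Call points $\theta_1,\dots,\theta_N\in\mathbb R^p$ *regular* if two requirements hold for every $m$:

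- $\theta_m$ lies at a distance $r_m>0$ from the convex hull of the other points;
- the nearest point of that hull is a unique convex combination $\sum_{l\ne m}\lambda_{ml}\theta_l$.

Affinely independent points are regular, and so is almost every configuration in convex position. Define

$$C_{ml}=\lambda_{ml}/r_m^2\quad(l\ne m),\qquad C_{mm}=0 .$$

Separating the sum of a vector from its direction shows that row $m$ of $C$ is the unique minimizer of

$$\Big\|\sum_{l\ne m}c_l(\theta_m-\theta_l)\Big\|^2-2\sum_{l\ne m}c_l,\qquad c\ge0. \tag{1}$$

We say that $l$ is a *source* of $m$ if $C_{ml}>0$. The network is *complete* if all its off-diagonal entries are positive. It is *electrical* if it is symmetric and connected and, with the $C_{ml}$ as conductances, the effective resistance between any $m$ and $l$ equals $\|\theta_m-\theta_l\|^2$.

## 3. Theoretical Properties

### 3.1 Convergence of the Weights

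In this subsection $N$ and $p$ are fixed and every $n_m\to\infty$. Matrix norms are operator norms. The following conditions are required for each $m$.

**Condition 1** The entries of $\varepsilon_m$ are independent and centered, with variances $\sigma_{mi}^2$ and uniformly bounded fourth moments, and $\sum_ig_{mi}\sigma_{mi}^2\to\upsilon_m>0$.

**Condition 2** $n_m^{-1}X_m^TX_m\to\Sigma$, where $\Sigma\succ0$ does not depend on $m$, and $\|H_m\|^2=O(n_m^{-1})$.

**Condition 3** $\max_ih_{mi}=o(n_m^{-1/2})$ and $\|\omega_m\|=O(1)$.

**Condition 4** The points $\theta_m=\Sigma^{1/2}\beta_m$ are regular.

Since $\sum_ig_{mi}=p$, homoscedastic errors give $\upsilon_m=p\sigma_m^2$. Condition 2 lets the spline designs differ between populations. Condition 3 corresponds to the restrictions on dimension and knots in Hu and Zhang (2023), for correctly specified models with leverages of comparable size. Condition 4 says, apart from uniqueness, that no population is a mixture of the others.

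**Theorem 1** *Under Conditions 1–4, $n_m\widehat W_{ml}/\upsilon_m\to C_{ml}$ in probability for all $m\ne l$.*

Thus the sample size and noise level of a target only rescale its row. If $C$ is symmetric and the errors are homoscedastic, then $n_m\widehat W_{ml}/\sigma_m^2$ and $n_l\widehat W_{lm}/\sigma_l^2$ have the same limit. In that case $\widehat W$ is asymptotically a reversible Markov matrix, with stationary weights proportional to the precisions $n_m/\sigma_m^2$.

### 3.2 Reciprocity under Fixed Coefficients

The first result requires only the pattern of positive entries to be known.

**Theorem 2** *Let the points be regular. Suppose that $l$ is a source of $m$, and that every other source of $m$ is also a source of $l$. Then $C_{lm}\ge C_{ml}$.*

A population whose sources cover those of a borrower therefore borrows back at least as much. In particular, a population with only one source is always a source of that source. The theorem follows from an exact formula for $C_{lm}-C_{ml}$, given as (5) in the Appendix.

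Recall that a graph is *chordal* if it has no induced cycle of length at least four.

**Theorem 3** *Let the points be regular.*

*(a) A complete network is electrical. So is a symmetric network in which one population is a source of all the others, and so is a symmetric network whose graph is connected and chordal.*

*(b) If $p\ge N-1$, every symmetric network with a connected graph arises from some configuration for which it is electrical. For each $N\ge4$ there is a configuration whose network is a symmetric $N$-cycle and is not electrical.*

*(c) For Lebesgue-almost every regular configuration, $C$ is symmetric if and only if it is complete.*

The first sentences of (a) and (b) restate Fiedler's correspondence. The other statements describe what happens when constraints bind. By (a), a complete network determines the coefficients up to an isometry of the prediction metric. Parts (a) and (b) also show that the connected chordal graphs are exactly those connected graphs for which symmetry forces the electrical property on every connected induced subgraph.

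### 3.3 Reciprocity under Random Coefficients

Part (c) shows that exact symmetry is lost, generically, as soon as one link is missing. We now ask when this happens and how much symmetry remains.

**Condition 5** The points $\theta_m$ are independent Gaussian vectors with a common mean and a common covariance $\Gamma$ of bounded condition number. Moreover, $N,p\to\infty$ and $\log N=o(p/\log^2p)$.

Under Condition 5 the points are regular with probability tending to one. Define two effective dimensions,

$$q_1=\frac{(\operatorname{tr}\Gamma)^2}{\operatorname{tr}\Gamma^2},\qquad q_2=\frac{(\operatorname{tr}\Gamma^2)^2}{\operatorname{tr}\Gamma^4}.$$

Both are of order $p$, and both equal $p$ when $\Gamma\propto I$.

**Theorem 4** *Assume Condition 5 and fix $\epsilon>0$. If $q_1\ge(4+\epsilon)N^2\log N$, then $C$ is complete and electrical with probability tending to one. If $q_1\le(4-\epsilon)N^2\log N$, then the probability that $C$ is symmetric tends to zero.*

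Exact reciprocity thus ends before $N$ reaches $\sqrt p$. Approximate reciprocity lasts much longer. Let $\Phi$ be the standard normal distribution function.

**Theorem 5** *Under Condition 5,*

$$\mathcal R(C)=2\Phi\Big(-\frac{\log N}{\sqrt{q_2}}\Big)+o_p(1).$$

*If in addition $\Gamma\propto I$ and $\log N/\sqrt p\to\alpha\in(0,\infty]$, consider the share of the total weight placed on sources that lie farther from the common mean than their target. This share converges in probability to $\Phi(\alpha)$.*

Within the range of Condition 5, almost all weight is reciprocated if and only if $\log N=o(\sqrt p)$. When $\log N\gg\sqrt p$, almost none is, and in the isotropic case nearly all borrowing is from more outlying populations.

Theorems 4 and 5 concern the limit in Theorem 1. In balanced designs, no preliminary limit in the sample size is needed.

**Corollary 6** *Consider linear models with no spline part and no approximation error. Suppose that $n_m=n\ge2p$, $X_m^TX_m=n\Sigma$, all leverages equal $p/n$, and the errors are independent $N(0,\sigma^2)$. Let the $\beta_m$ be independent $N(\beta_0,\Omega)$ vectors, independent of the errors. If $N$, $p$ and $\Gamma=\Sigma^{1/2}\Omega\Sigma^{1/2}+\sigma^2I/n$ meet the requirements of Condition 5, then*

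$$\mathcal R(\widehat W)=2\Phi(-\log N/\sqrt{q_2})+o_p(1).$$

The case $\Omega=0$ is allowed. Even identical populations then produce an almost perfectly reciprocal table when $\log N=o(\sqrt p)$. Mutual links are therefore not by themselves evidence of a special relationship.

## 4. Examples

Take three populations with $\|\theta_1-\theta_2\|=\|\theta_3-\theta_2\|=1$ and angle $\vartheta$ at $\theta_2$. If $\vartheta<\pi/2$, the network is complete and symmetric, with

$$C_{12}=C_{23}=\frac1{1+\cos\vartheta},\qquad C_{13}=\frac{\cos\vartheta}{\sin^2\vartheta}.$$

If $\pi/2<\vartheta<\pi$, the link between populations 1 and 3 disappears in both directions. Then $C_{12}=1$ and $C_{21}=1/(1+\cos\vartheta)>1$, so the inequality in Theorem 2 is strict.

For random coefficients, Theorem 5 gives the following limits.

| $\lim\log N/\sqrt{q_2}$ | 0 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
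| Reciprocated share | 1 | 0.80 | 0.62 | 0.32 | 0.05 |

## 5. Concluding Remarks

Reciprocity in a transfer network comes from geometry. The rows are fitted separately, but they are projections of the same points in the same metric.

Our results rely on that common metric, and they concern leave-one-out weights. We have not treated a fixed number of folds or substantial misspecification. The housing table of Hu and Zhang (2023) averages weights over sample splits at a moderate sample size, so it motivates our theorems but does not test them. We also leave open the behavior for $\log N$ of order $p$, and the extension of Corollary 6 to unbalanced designs.

## Appendix A. Technical Details

### A.1 Proof of Theorem 1

Fix $m$ and drop it from the notation where possible. Put $h=\max_ih_i$. The matrix $XH$ has rank $p$ and bounded norm, and $XH=PXHP$. Hence $|g_i|\le\|XH\|h_i$ and $\sum_i|g_i|\le p\|XH\|=O(1)$.

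Let $\widehat e=(I-P)y$, $e_i=\widehat e_i/(1-h_i)$ and $z_i=g_ie_i$. Deleting observation $i$ changes $\widehat\beta_m$ by $-H_{\cdot i}e_i$. With $t=\sum_{l\ne m}w_l$, the leave-one-out criterion is therefore

$$n\,CV(w)=\Big\|e-tz+X\sum_{l\ne m}w_l(\widehat\beta_m-\widehat\beta_l)\Big\|^2. \tag{2}$$

We need four limits, all in probability.

1. For every $l$, $\widehat\beta_l-\beta_l=H_l(\omega_l+\varepsilon_l)\to0$.
2. Since $X^T\widehat e=0$, we have $X^Te=X^T\operatorname{diag}\{h_i/(1-h_i)\}\widehat e$. The matrix multiplying $\widehat e$ has $p$ rows and norm $O(\sqrt n\,h)=o(1)$. Thus $X^Te\to0$.
3. We have $(1-h_i)(e_i-\varepsilon_i)=\{(I-P)\omega\}_i+h_i\varepsilon_i-(P\varepsilon)_i$, so $\sum_i|g_i|E(e_i-\varepsilon_i)^2=O(h)$. Also $\operatorname{var}(\sum_ig_i\varepsilon_i^2)=O(h)$. The Cauchy–Schwarz inequality gives $\langle e,z\rangle=\sum_ig_ie_i^2\to\upsilon$.
4. $\|z\|^2\le\max_i|g_i|\sum_i|g_i|e_i^2\to0$.

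Substitute $w_l=\upsilon c_l/n$ in (2), subtract $\|e\|^2$, and multiply by $n/\upsilon^2$. The result is

$$\frac1n\Big\|\sum_{l\ne m}c_l\{X(\widehat\beta_m-\widehat\beta_l)-z\}\Big\|^2-\frac2\upsilon\sum_{l\ne m}c_l\big\{\langle e,z\rangle-\langle X^Te,\widehat\beta_m-\widehat\beta_l\rangle\big\},$$

to be minimized over $c\ge0$ with $\sum_lc_l\le n/\upsilon$. This is a convex quadratic whose coefficients converge to those of (1). The limit has a unique minimizer, so by convexity the minimizers converge to it. ∎

### A.2 Proof of Theorem 2

Define

$$d_m=\sum_jC_{mj},\qquad u_m=\sum_jC_{mj}(\theta_m-\theta_j),\qquad S_{mj}=\langle u_m,\theta_m-\theta_j\rangle-1\quad(j\ne m),$$

and put $S_{mm}=0$. The necessary and sufficient optimality conditions for (1) are

$$S_{mj}\ge0,\qquad C_{mj}S_{mj}=0. \tag{3}$$

For all $m,l,j$, the definition of $S$ gives

$$\langle u_m,\theta_l-\theta_j\rangle=S_{mj}-S_{ml}+1\{m=l\}-1\{m=j\}. \tag{4}$$

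Take $m\ne l$, multiply (4) by $C_{lj}$, and sum over $j$. This yields

$$\langle u_m,u_l\rangle=\sum_jC_{lj}S_{mj}-d_lS_{ml}-C_{lm}.$$

The left side is symmetric in $m$ and $l$. Hence

$$C_{lm}-C_{ml}=\Big(d_mS_{lm}+\sum_jC_{lj}S_{mj}\Big)-\Big(d_lS_{ml}+\sum_jC_{mj}S_{lj}\Big). \tag{5}$$

Under the hypothesis of the theorem, the second bracket vanishes by (3). The first is nonnegative. ∎

### A.3 Proof of Theorem 3

We begin with three consequences of (3) and (4).

*(i) Zero slack.* Suppose $S=0$. Then $C$ is symmetric by (5). Let $L=\operatorname{diag}(d_m)-C$. By (4), the function $f(m)=\langle\theta_m,\theta_l-\theta_j\rangle$ satisfies $(Lf)(m)=1\{m=l\}-1\{m=j\}$. It is therefore the potential of a unit current from $l$ to $j$. So the graph is connected, and the effective resistance is $f(l)-f(j)=\|\theta_l-\theta_j\|^2$. The network is electrical.

*(ii) Column sums.* Suppose $C$ is symmetric and $A$ is a union of connected components. Then $\sum_{m\in A}u_m=0$, so by (4),

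$$\sum_{m\in A}S_{mj}-1\{j\in A\}\quad\text{does not depend on }j. \tag{6}$$

Taking $A$ to be all populations shows that $S=0$ as soon as one column of $S$ vanishes.

*(iii) Deleting a population.* Suppose $C$ is symmetric. Delete population $c$ and put $C'_{aj}=C_{aj}+C_{ac}C_{cj}/d_c$ for distinct $a,j\ne c$. Direct substitution gives $u'_a=u_a+(C_{ac}/d_c)u_c$. By (3) and (4),

$$S'_{aj}=S_{aj}+(C_{ac}/d_c)S_{cj}. \tag{7}$$

*Part (a).* A complete network has $S=0$. A population that is a source of all the others gives a zero column of $S$. These two cases follow from (i) and (ii).

For the chordal case, we show by induction on $N$ that $S=0$ for any symmetric $C$ that satisfies (3) and has a connected chordal graph. The case $N=2$ is immediate. For larger $N$, there is a vertex $c$ whose neighbors form a clique (Dirac, 1961).

For a neighbor $a$ of $c$, apply (5) with $m=c$ and $l=a$. It gives $\sum_jC_{aj}S_{cj}=0$, so $S_{cj}=0$ for every neighbor $j$ of $a$. The graph of $C'$ is the original graph with $c$ removed, and it is connected and chordal. By (7), $S'$ is nonnegative and vanishes on its edges. The induction hypothesis gives $S'=0$, so $S_{aj}=0$ for all $a,j\neq c$. If $j$ is a neighbor of $c$, then also $S_{cj}=0$. Column $j$ of $S$ therefore vanishes, and (ii) gives $S=0$.

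*Part (b).* Given a connected symmetric $C$, choose points with Gram matrix $L^+$. They are affinely independent, and $\langle u_m,\theta_j\rangle=1\{m=j\}-1/N$. Thus $S=0$, so $C$ is their network and is electrical.

For the vertices of a regular $N$-gon, each vertex projects to the midpoint of its two neighbors. The network is a symmetric cycle. Its effective resistances are the squared distances of $N$ affinely independent points, as just shown. They cannot be those of $N\ge4$ points in a plane.

*Part (c).* For a set $A$ indexing affinely independent points, let $\psi_j$ be the barycentric coordinates on their affine hull. Put $\phi_A(m,l)=-\langle\nabla\psi_m,\nabla\psi_l\rangle$. This is a rational function of the points, and it is symmetric in $m$ and $l$.

Let $A_m$ consist of $m$ and its sources. The sources are affinely independent, by the uniqueness of $\lambda_{m\cdot}$. They lie on a hyperplane that misses $\theta_m$, by (3). So $A_m$ indexes a simplex, and (3) gives $u_m=\nabla\psi_m$. Taking the inner product of the definition of $u_m$ with $\nabla\psi_l$ gives $C_{ml}=\phi_{A_m}(m,l)$ for each source $l$.

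If $A\ne B$ both contain $m$ and $l$, then $\phi_A(m,l)-\phi_B(m,l)$ is not identically zero. To see this, suppose $j\in A\setminus B$, and place $\theta_j$ at height $t$ above the centroid of the other points of $A$. Then

$$\phi_A(m,l)=\phi_{A\setminus\{j\}}(m,l)-\{(|A|-1)t\}^{-2},$$

while $\phi_B(m,l)$ does not depend on $t$.

Outside a null set, symmetry of $C$ therefore forces $A_m=A_l$ for every linked pair. Every component is then a clique. For such a component $A$, the quantity in (6) equals $-1$ when $j\in A$ and is nonnegative when $j\notin A$. So there is only one component, and $C$ is complete. The converse is part (a). ∎

### A.4 Proof of Theorem 4

From now on, translate and rescale so that the mean is zero and $\|\Gamma\|=1$. Put $T=\operatorname{tr}\Gamma$ and $\bar s^2=\operatorname{tr}\Gamma^2$. We use Gaussian concentration, the Sudakov–Fernique inequality, and the following consequence of Bernstein's inequality and a net argument (see Vershynin, 2018).

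**(G)** The Gram matrix of $k\le p$ independent $N(0,\Gamma')$ vectors in $\mathbb R^p$, with $\|\Gamma'\|\le1$, is within $O_p(\sqrt{pk})$ of $(\operatorname{tr}\Gamma')I$ in operator norm.

*Regularity.* Let $\bar\theta_{-m}$ be the mean of the points other than $\theta_m$. Then

$$\|\theta_m\|-\max_{l\ne m}\frac{\langle\theta_m,\theta_l\rangle}{\|\theta_m\|}\le r_m\le\|\theta_m\|+\|\bar\theta_{-m}\|.$$

Uniformly in $m$, we have $\|\theta_m\|=\sqrt T+O_p(\sqrt{\log N})$, the maximum is $O_p(\sqrt{\log N})$, and $\|\bar\theta_{-m}\|=o_p(\sqrt p)$. Hence

$$\max_m|r_m^2/T-1|=o_p(1). \tag{8}$$

The points are almost surely in general position, so they are regular with probability tending to one.

*The range $q_1\ge N^2\log N$.* Let $G$ be the Gram matrix of the points and $J=I-N^{-1}\mathbf 1\mathbf 1^T$. By (i) and the construction in part (b), the network is complete exactly when $JGJ$ has rank $N-1$ and $Q=(JGJ)^+$ has negative off-diagonal entries.

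Write $G=T(I+E)$. By (G), $\|E\|=O_p(\sqrt{N/p})$. Expanding the inverse on $\mathbf 1^\perp$ gives, uniformly in $m\ne l$,

$$TQ_{ml}=-N^{-1}-(JEJ)_{ml}+O_p(N/p)=-N^{-1}-E_{ml}+o_p(N^{-1}). \tag{9}$$

Here we used that the row means of $E$ are at most $\|E\|/\sqrt N=O_p(p^{-1/2})$ in absolute value.

Given $\theta_m$, the variable $\langle\theta_m,\theta_l\rangle$ is centered Gaussian with variance $\theta_m^T\Gamma\theta_m=(1+o_p(1))\bar s^2$, uniformly in $m$. A union bound gives

$$\max_{m\ne l}(-E_{ml})\le(2+o_p(1))\sqrt{\log N/q_1}.$$

For the reverse inequality, condition on the first $\lfloor N/2\rfloor$ points. Their inner products with the remaining points form a centered Gaussian array with about $N^2/4$ entries. By (G), its covariance divided by $\bar s^2$ is within $o_p(1)$ of the identity in operator norm. The Sudakov–Fernique inequality and Gaussian concentration give the matching lower bound.

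By (9), the network is complete with probability tending to one if $q_1\ge(4+\epsilon)N^2\log N$. It is incomplete with probability tending to one if $N^2\log N\le q_1\le(4-\epsilon)N^2\log N$.

*The range $q_1<N^2\log N$.* By (7), deleting points from a complete configuration leaves it complete. Apply the preceding case to the first $N'$ points, where $N'$ is the largest integer with $N'^2\log N'\le q_1$. The full network is again incomplete with probability tending to one.

Parts (a) and (c) of Theorem 3 finish the proof. ∎

### A.5 Proof of Theorem 5

We approximate each row by thresholded scores, and then compare the scores of a pair in the two directions.

Let $\xi$ be standard normal with density $\varphi$. Define $\tau$, $k$ and $\delta$ by

$$(N-1)E(\xi-\tau)_+=\sqrt{q_1},\qquad k=(N-1)\Phi(-\tau),\qquad \delta=\sqrt{q_1}/k .$$

Thus $\delta$ is the mean excess of $\xi$ over $\tau$. The usual normal tail estimates give two cases:

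- if $\tau\le1$, then $k\asymp N=O(\sqrt p)$;
- if $\tau>1$, then $\delta\asymp1/\tau$, $k\asymp\tau\sqrt p$ and $N\varphi(\tau)\asymp k\tau$.

In both cases, Condition 5 gives

$$k\to\infty,\qquad k\log p=o(p),\qquad \tau_+^2=2\log N+O(\log p), \tag{10}$$

and we have

$$N\,E(\xi-\tau)_+^2=O(k\delta^2),\qquad N\Phi(\delta-\tau)=O(k). \tag{11}$$

Put $F=\Gamma(I+\kappa\Gamma)^{-1}$, where $\kappa\ge0$ solves $\kappa^2\operatorname{tr}F^2=\tau_+^2$. The left side increases from $0$ to $p$, and $\tau_+^2=o(p)$. So $\kappa$ exists and tends to zero. Write $\theta_m=\Gamma^{1/2}\zeta_m$ with $\zeta_m$ standard normal, and define

$$s_m=\|F\zeta_m\|,\qquad \xi_{ml}=\frac{\zeta_m^TF\zeta_l}{s_m},\qquad a_{ml}=(\xi_{ml}-\tau)_+ .$$

Given $\theta_m$, the $\xi_{ml}$ with $l\ne m$ are independent standard normal variables. When $r_m=0$, let $\lambda_{m\cdot}$ be the uniform weights.

**Lemma 7** $\;E\sum_{l\ne m}|\lambda_{ml}-a_{ml}/\sqrt{q_1}|\to0$.

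**Proof** We solve the projection problem on a small set of candidates and then verify optimality on the rest, as in the primal–dual witness method (Wainwright, 2009). Fix $m$, and drop it from $s_m$, $\xi_{ml}$ and $a_{ml}$.

*Step 1: decomposition.* Put

$$b=(I+\kappa\Gamma)^{-1}\theta_m,\qquad v=\Gamma b/s,\qquad y_l=\theta_l-\xi_lv .$$

Then $\|v\|\le1$, $\theta_m=b+\kappa sv$ and $\langle b,\theta_l\rangle=s\xi_l$. Given $\theta_m$, the $y_l$ are independent $N(0,\Gamma-vv^T)$ vectors, independent of the $\xi_l$. Also $s=(\operatorname{tr}F^2)^{1/2}+O_p(1)$. Hence $s/\bar s\to1$ and $\kappa s=\tau_++o_p(1)$.

Let $A=\{l:\xi_l>\tau-\delta\}$, and let $Y$ have columns $y_l$, $l\in A$. Put $\lambda^0=a/\sum_la_l$, which is defined with probability tending to one and is supported on $A$. By (11) and (G),

$$|A|=O_p(k),\qquad \|a\|=O_p(\delta\sqrt k),\qquad \sum_la_l=\sqrt{q_1}\,\{1+O_p(k^{-1/2})\},$$

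$$\|\lambda^0\|=O_p(k^{-1/2}),\qquad \|Y^TY-TI\|=o_p(p),\qquad \|Y^Tv\|=O_p(\sqrt k).$$

Furthermore, $\max_{l\in A}|\xi_l-\tau_+|=O_p(\sqrt{\log p})$. For $\tau\le1$ this holds because $N=O(\sqrt p)$. For $\tau>1$ it follows from (10) and $\max_l\xi_l\le\sqrt{2\log N}+O_p(1)$.

*Step 2: the restricted problem.* Let $\lambda$ be the weights of the projection of $\theta_m$ on the hull of $\{\theta_l:l\in A\}$. The residual is

$$\rho=b-f,\qquad f=\Big(\sum_l\lambda_l\xi_l-\kappa s\Big)v+Y\lambda .$$

The coefficient of $v$ is $O_p(\sqrt{\log p})$. For every $l\ne m$,

$$\langle\rho,\theta_l\rangle=s'\xi_l-\langle f,y_l\rangle,\qquad s'=s-\langle f,v\rangle=(1+o_p(1))\bar s. \tag{12}$$

Write $Y^Tf=T\lambda+\eta$. Then $\|\eta\|\le O_p(\sqrt{k\log p})+o_p(p)\|\lambda\|$. Since $\|\lambda\|\ge|A|^{-1/2}$, (10) gives $\|\eta\|=o_p(p)\|\lambda\|$.

Put $\Delta=\lambda-\lambda^0$, so that $\sum_l\Delta_l=0$. Optimality of $\lambda$ gives $\sum_l\Delta_l\langle\rho,\theta_l\rangle\ge0$. Also $\Delta_l\ge0$ whenever $\xi_l\le\tau$. Therefore

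$$\langle T\lambda+\eta,\Delta\rangle\le s'\sum_l\Delta_l(\xi_l-\tau)\le s'\langle a,\Delta\rangle=\chi T\langle\lambda^0,\Delta\rangle,$$

where $\chi=s'\sum_la_l/T\to1$ in probability. It follows that $\|\Delta\|\le o_p(1)(\|\lambda^0\|+\|\Delta\|)$. Hence

$$\|\Delta\|=o_p(k^{-1/2}),\qquad \|\Delta\|_1=o_p(1),\qquad \|f\|^2=O_p(p/k). \tag{13}$$

*Step 3: the other populations are not used.* By (12),

$$\sum_l\lambda_l\langle\rho,\theta_l\rangle=s'\tau+\chi T\|\lambda^0\|^2+s'\sum_l\Delta_l(\xi_l-\tau)-\langle T\lambda+\eta,\lambda\rangle .$$

The second and fourth terms cancel up to $o_p(p/k)$, and $p/k\asymp\bar s\delta$. The sum in the third term is at most $\|\Delta\|(\|a\|+\delta\sqrt{|A|})=o_p(\delta)$ in absolute value. The whole expression is therefore $s'\{\tau+o_p(\delta)\}$.

The weights $\lambda$ solve the unrestricted problem if no $\langle\rho,\theta_l\rangle$ with $l\notin A$ exceeds this value. For such $l$ we have $\tau-\xi_l\ge\delta$. With probability tending to one, any violation therefore requires

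$$-\langle f,y_l\rangle>\tfrac12\bar s(\tau-\xi_l).$$

Given $\theta_m$ and the $\xi_l$, the $y_l$ with $l\notin A$ are independent of $f$. Fix $M>0$. The probability that $\|f\|^2\le Mp/k$ and that this inequality holds for some $l\notin A$ is at most

$$N\int_\delta^\infty\varphi(\tau-t)e^{-ckt^2}\,dt,$$

where $c>0$ depends on $M$ and on the bound for the condition number. Note that $k\delta^2=q_1/k\gg\log p$.

If $\tau\le1$, the bound is at most $Ne^{-ck\delta^2}\to0$. If $\tau>1$, use $\varphi(\tau-t)\le\varphi(\tau)e^{\tau t}$ and $k\delta=\sqrt{q_1}\gg\tau$. The bound is then $O(k\tau e^{-ck\delta^2/2})\to0$.

Letting $M\to\infty$ and using (13), we conclude that $\lambda_{m\cdot}=\lambda$ with probability tending to one. Thus $\|\lambda_{m\cdot}-\lambda^0\|_1\to0$ in probability, and also in mean because it is at most $2$. Finally, $E|\sum_la_l/\sqrt{q_1}-1|=O(k^{-1/2})$ by (11). ∎

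**Reduction to one pair.** By (8), Lemma 7 and exchangeability,

$$\mathcal R(C)=U+o_p(1),\qquad U=\frac1N\sum_{m\ne l}f_{ml},\qquad f_{ml}=\frac{\min(a_{ml},a_{lm})}{\sqrt{q_1}} .$$

We have $E(f_{12}\mid\theta_1)\le1/(N-1)$, and $Ef_{12}^2=O\{1/(Nk)\}$ by (11). The variance formula for U-statistics gives

$$\operatorname{var}U=O\big[N\,E\{E(f_{12}\mid\theta_1)\}^2+Ef_{12}^2\big]\to0 .$$

It remains to find the limit of

$$EU=\frac{E\min(a_{12},a_{21})}{Ea_{12}},\qquad\text{where}\quad\xi_{21}=\xi_{12}\,\frac{s_1}{s_2}.$$

Passing to subsequences, assume that $\log N/\sqrt{q_2}\to\alpha\in[0,\infty]$, and that either $\tau$ is bounded above or $\tau\to\infty$.

**The case of $\tau$ bounded above.** Here $\alpha=0$ by (10), and $Ea_{12}$ is bounded away from zero. Both $\xi_{12}$ and $\xi_{21}$ are standard normal, and $s_1/s_2\to1$ in probability. Hence $E|a_{12}-a_{21}|\le E|\xi_{12}-\xi_{21}|\to0$, and $EU\to1$.

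**The case $\tau\to\infty$.** Put $e=F\zeta_1/s_1$, and represent

$$\zeta_2=\zeta'+(\xi_{12}-\langle\zeta',e\rangle)e,$$

where $\zeta_1$, $\zeta'$ and $\xi_{12}$ are independent and standard normal. Change the measure by the density $a_{12}/Ea_{12}$, which affects only $\xi_{12}$. Under the new measure, denoted by a star,

$$EU=E^*(1-\Lambda_+/V)_+,\qquad V=\tau(\xi_{12}-\tau),\qquad \Lambda=\tau\xi_{12}(1-s_1/s_2).$$

The density of $V$ is proportional to $ve^{-v-v^2/(2\tau^2)}$ on $v>0$. It converges to $ve^{-v}$, and in particular $\xi_{12}/\tau\to1$.

Expanding $s_2^2=\|F\zeta_2\|^2$ gives

$$s_2^2-s_1^2=\|F\zeta'\|^2-\|F\zeta_1\|^2+(1+o_p(1))\tau^2\|Fe\|^2+O_p(\tau).$$

Since $\kappa\to0$, we have $\|Fe\|^2=(1+o_p(1))\operatorname{tr}\Gamma^4/\operatorname{tr}\Gamma^2$. By the central limit theorem,

$$Z_p=\frac{\|F\zeta'\|^2-\|F\zeta_1\|^2}{2(\operatorname{tr}\Gamma^4)^{1/2}}$$

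converges in distribution to a standard normal variable $Z$. It is independent of $V$. As $\tau=o(\sqrt p)$, both $s_1/\bar s$ and $s_2/\bar s$ tend to one. Consequently,

$$\Lambda=(1+o_p(1))\frac{\tau^2}{\sqrt{q_2}}\Big\{Z_p+o_p(1)+(1+o_p(1))\frac{\tau^2}{2\sqrt{q_2}}\Big\}.$$

By (10), $\tau^2/\sqrt{q_2}\to2\alpha$. If $\alpha=\infty$, then $\Lambda\to\infty$ in probability and $EU\to0$. Otherwise $\Lambda$ converges in distribution to $2\alpha(Z+\alpha)$, independently of the limit of $V$. Since $\int_0^\infty(v-x)_+e^{-v}dv=e^{-x}$ for $x\ge0$,

$$EU\to Ee^{-2\alpha(Z+\alpha)_+}=\Phi(-\alpha)+E\big[e^{-2\alpha Z-2\alpha^2};\,Z>-\alpha\big]=2\Phi(-\alpha).$$

The same Gaussian integral gives the limiting Metropolis acceptance rate in Roberts et al. (1997). This proves the first assertion.

**Direction of borrowing.** If $\Gamma\propto I$, then $s_m$ is proportional to $\|\theta_m\|$. If also $\alpha>0$, then $\tau>0$ eventually, so $s_l<s_m$ implies $a_{ml}\le a_{lm}$. Therefore, almost surely,

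$$\frac1N\sum_{m,l:\,s_l<s_m}\frac{a_{ml}}{\sqrt{q_1}}=\frac U2 .$$

By (8) and Lemma 7, the share of weight on sources nearer to the mean than their target tends to $\Phi(-\alpha)$. The remaining share tends to $\Phi(\alpha)$. ∎

### A.6 Proof of Corollary 6

The points $\widehat\theta_m=\Sigma^{1/2}\widehat\beta_m$ are independent Gaussian vectors with covariance $\Gamma$. Let $\lambda_{ml}$ and $r_m$ refer to these points.

With $h=p/n$, we have $X^Te=0$ and $z=he$ in (2). Writing $w_l=t\lambda_l$ with $\lambda$ in the simplex, the criterion for target $m$ becomes

$$(1-th)^2\|e_m\|^2+nt^2\Big\|\widehat\theta_m-\sum_{l\ne m}\lambda_l\widehat\theta_l\Big\|^2 .$$

When the points are regular, it follows that

$$\widehat W_{ml}=t_m\lambda_{ml},\qquad t_m=\min\Big\{1,\frac{h\|e_m\|^2}{h^2\|e_m\|^2+nr_m^2}\Big\}.$$

Each $\|e_m\|^2$ is the same constant multiple of a $\chi^2_{n-p}$ variable, and $\log N=o(n-p)$. Together with (8), this shows that $\max_mt_mr_m^2/\min_mt_mr_m^2\to1$ in probability. Since $\widehat W_{ml}=t_mr_m^2C_{ml}$ for $m\ne l$, we obtain $\mathcal R(\widehat W)=\mathcal R(C)+o_p(1)$. Theorem 5 now applies. ∎
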